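\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,enumitem,times}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Eset}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bfseries Branch Exchange for Electricity Distribution Network\\ Reconfiguration Is PLS-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf\large Abstract}
\medskip

{\it Branch exchange has been the standard method for reducing losses by distribution network reconfiguration (DNR) since the 1980s. It closes one switch and opens another until no such step lowers the loss. The globally best configuration is NP-hard to find, and the appeal of branch exchange is that it asks only for a local optimum. This paper shows that the weaker goal is also intractable. Finding a spanning tree that no branch exchange improves is PLS-complete, so a polynomial time algorithm of any kind for this task would solve every polynomial local search problem. The result holds when all lines are identical and every bus has degree at most three. It also holds for two-level networks, in which each load simply chooses between two feeders. The latter case gives PLS-completeness for quadratic load balancing under single-job moves. We further prove that a local optimum can be exponentially many exchanges away, and PSPACE-hard to predict, even if uphill exchanges are allowed as long as the loss never exceeds its initial value. The hardness results persist when the losses are computed from the exact AC power flow equations.}

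\section{Introduction}

A distribution network has more lines than it uses. The operator opens switches until the remaining lines form a spanning tree rooted at the substation, and the choice of tree determines how much power is lost as heat. \emph{Distribution Network Reconfiguration} (DNR) is the problem of making this choice. The usual tool is \emph{branch exchange} \cite{civanlar,baran}: close an open switch, open another switch on the resulting loop, and repeat while the loss goes down.

Khodabakhsh et al.\ \cite{source} started the theoretical study of this heuristic. They proved that DNR is strongly NP-hard and gave a performance bound for branch exchange through submodular optimization. Their algorithm accepts an exchange only if it reduces the loss by more than an $\epsilon$ fraction, which makes the running time polynomial in $1/\epsilon$. This leaves open whether branch exchange itself can be made to finish quickly by a good choice of exchanges, and whether some other algorithm can find a tree at which it would stop. NP-hardness of the global optimum answers neither question.

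\medskip
\noindent{\bf Our results:} The first answer is no, and the second is no unless every problem in the class PLS of polynomial local search problems can be solved in polynomial time.
\begin{enumerate}[leftmargin=*]
\item Finding a tree that is locally optimal for branch exchange is PLS-complete (Theorem~\ref{thm:pls}). This holds for networks of maximum degree three with unit resistances. It also holds for two-level networks with two feeders per load. With two levels \emph{and} equal resistances the problem is polynomial.
\item From some initial trees, every sequence of exchanges that reaches a local optimum without exceeding the initial loss is exponentially long. Finding the endpoint of any such sequence is PSPACE-hard (Theorem~\ref{thm:time}). The length bound is unconditional. It covers all pivot rules, as well as heuristics that take sideways or uphill steps within that limit.
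\item The hardness carries over to the exact AC losses (Theorem~\ref{thm:ac}). The two-level result also gives PLS-completeness for single-job moves in quadratic load balancing, and for pure equilibria of weighted congestion games on parallel links with player-specific constants (Corollary~\ref{cor:games}).
\end{enumerate}

The obstacle is that a radial network cannot give each pair of loads a private place to interact. A load has only two supply paths, and loads that share one of them with it also interact with each other. We let two large loads interact through a small intermediate load. On its own, the intermediate load settles where it blocks both large loads and creates a false local optimum. We arrange for this to happen only when it is tied between its two positions. A still weaker part of the network computes which large load ought to move and breaks the ties in its favor.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. PLS-completeness is proved in Section~\ref{sec:hardness}. Section~\ref{sec:time} treats the running time of branch exchange, Section~\ref{sec:ac} treats exact losses, and Section~\ref{sec:conclusion} lists open questions.

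\section{Related Work}\label{sec:related}

Branch exchange is due to Civanlar et al.\ \cite{civanlar} and Baran and Wu \cite{baran}. M\'iguez et al.\ \cite{miguez} enlarged its neighborhood to pairs of exchanges, and Peng and Low \cite{peng} reduced the work in a single step. Gupta et al.\ \cite{gupta} observed running times of hours on sparsified $25\times25$ grids. We know of no earlier hardness result for finding its local optima.

Theoretical work after \cite{source} has concerned the global optimum. Gupta et al.\ \cite{gupta} gave a $\min\{O(|\Eset|-|\Nset|),O(|\Nset|)\}$-approximation for networks with buses $\Nset$ and lines $\Eset$, and better factors for grids. Ito et al.\ \cite{ito} proved NP-hardness on grids. For a single substation, Wallisch et al.\ \cite{wallisch} gave an $O(\sqrt{|\Nset|})$-approximation under uniform resistances and proved APX-hardness by embedding quadratic load balancing. Our two-level networks have the shape used in the reductions of \cite{source,wallisch}.

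The class PLS was introduced by Johnson et al.\ \cite{jpy}, and Sch\"affer and Yannakakis \cite{sy} proved that local Max-Cut is complete for it. Hardness for congestion games \cite{fpt,fotakis} uses strategies made of many resources in a general network. Hardness for makespan scheduling \cite{dumrauf} uses moves that relocate many jobs at once. For single-job moves on identical machines with assignment restrictions, Gairing et al.\ \cite{gairing} gave a polynomial time algorithm. Congestion games with player-specific constants were introduced by Mavronicolas et al.\ \cite{mavronicolas}. See \cite{kaznatcheev,heimann} for recent examples, in other problems, where all improving sequences are exponentially long.

Several of our ingredients have precedents. Steering a heavy part of an instance by a light circuit that biases undecided variables is a familiar device in reductions for Max-Cut \cite{sy,elsasser}. Our chain of relays plays a role similar to the leverage gadget of Fotakis et al.\ \cite{fotakis}. The recursion in Section~\ref{sec:time} follows the way quantified formulas and exponentially long paths are embedded in reconfiguration problems \cite{hearn,gopalan}. The new step is to realize these mechanisms on a tree of shared lines.

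\section{Problem Formulation}\label{sec:model}

We use the model of \cite{source} with no reactive demand. The network is a connected graph $\mathcal G(\Nset,\Eset)$ with the substation as its root. Demands $p_v\ge0$ and resistances $R_a>0$ are integers written in binary. Rational data can be scaled to this form. In a spanning tree $T$, let $P_a$ be the total demand of the buses below line $a$. The loss is
\[
f(T)=\sum_{a\in T}R_aP_a^2 .
\]
An \emph{exchange} replaces one line of $T$ by another line so that the result is a spanning tree. The tree is \emph{locally optimal} if no exchange lowers $f$.

\begin{definition}[{\bf Network classes}]
A \emph{unit network} has maximum degree at most three and $R_a=1$ for all lines. A \emph{two-level network} consists of the root, feeder buses adjacent to the root, and load buses. Each load bus is joined to exactly two feeder buses, by lines that all have the same resistance.
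\end{definition}

\subsection{Backbone Systems}

Both reductions use a fixed tree to which movable loads are attached. A \emph{backbone system} consists of a rooted tree $B$, a resistance $R_a>0$ and a rational \emph{offset} $b_a$ for each line $a$ of $B$, and a set of \emph{loads}. Load $e$ has a weight $w_e>0$ and two distinct leaves of $B$ as its \emph{terminals}. The path between them is its \emph{route}. The highest node of the route divides it into two \emph{sides}.

A \emph{state} places each load on one of its sides. Let $\sigma_{e,a}=1$ for lines $a$ on the chosen side of $e$, $\sigma_{e,a}=-1$ on the other side, and $\sigma_{e,a}=0$ off the route. Define
\[
\pi_a=b_a+R_a\sum_e w_e\sigma_{e,a},\qquad H=\sum_{a\in B}\pi_a^2/R_a .
\]
We call $H$ the \emph{energy}. Expanding the squares gives
\begin{equation}\label{eq:expand}
H=\text{const}+2\sum_a\sum_e b_aw_e\sigma_{e,a}+2\sum_aR_a\sum_{e<e'}w_ew_{e'}\sigma_{e,a}\sigma_{e',a}.
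\end{equation}
The \emph{price} of a side for load $e$ is the sum of $\pi_a-R_aw_e\sigma_{e,a}$ over the lines of that side. It does not depend on the position of $e$. By \eqref{eq:expand}, moving $e$ changes the energy by
\begin{equation}\label{eq:move}
4w_e\,(\text{price of the new side}-\text{price of the old side}).
\end{equation}
A state is \emph{stable} if no move lowers $H$, that is, if every load is on a side of minimum price.

A \emph{level demand} is a vector of positive rational demands $p^0_v$ on the non-root nodes of $B$ whose flows $P^0_a$ give the same sum $\sum R_aP^0_a$ along every path from the root to a leaf.

\begin{lemma}[{\bf Realization}]\label{lem:real}
Consider a backbone system with a level demand $p^0$. Let $\kappa=\sum_vp^0_v/\min_vp^0_v$ and $\rho>16\kappa^2\sum_{a\in B}R_a$. For each load $e$, add to $B$ a bus of demand $2w_e$, joined to both terminals of $e$ by \emph{tie lines} of resistance $\rho$. Call a spanning tree \emph{proper} if it contains $B$, so that proper trees correspond to states. One can compute in polynomial time positive demands for the non-root nodes of $B$ such that:
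\begin{enumerate}[label=(\roman*)]
\item on proper trees, $f=H+\text{const}$;
\item every locally optimal tree is proper, and its state is stable;
\item every improper tree has larger loss than every proper tree.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_{e,a}\in\{0,1,2\}$ be the number of terminals of $e$ below $a$. For a large number $\Lambda$, choose the demands $p_v$ on $B$ so that their sum below each line $a$ is
\[
\Lambda P^0_a+b_a/R_a-\sum_e\tau_{e,a}w_e .
\]
Then $p_v-\Lambda p^0_v$ does not depend on $\Lambda$. Hence some $\Lambda$ of polynomial length gives $p_v\ge\Lambda p_v^0/2$ for all $v$, and total network demand $D\le2\Lambda\sum_vp_v^0$. With $p_{\min}$ the smallest demand on $B$, we get
\begin{equation}\label{eq:rho}
\rho\,p_{\min}^2>D^2\sum_{a\in B}R_a .
\end{equation}
The right side bounds the loss on the lines of $B$ in any spanning tree.

In a proper tree, load $e$ adds $w_e(\tau_{e,a}+\sigma_{e,a})$ to the flow on $a$, so $P_a=\Lambda P_a^0+\pi_a/R_a$. The tie lines lose the constant $\rho\sum_e4w_e^2$. Thus $f=H+2\Lambda\sum_aP_a^0\pi_a+\text{const}$. Load $e$ contributes $w_e\sum_aR_aP^0_a\sigma_{e,a}$ to $\sum_aP_a^0\pi_a$, and this is zero because $p^0$ is level. This proves (i).

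Now let $T$ be improper. Some line $\{u,v\}$ of $B$ has $u$ in the root component of $T\cap B$ and $v$ in another component $Z$. The line $g$ that feeds $Z$ in $T$ is a tie line, and it carries at least $p_{\min}$. Exchange $g$ for $\{u,v\}$. Flow can increase only on the path from the root to $v$ through $u$ and inside $Z$, and all these lines belong to $B$. So the loss on tie lines falls by at least $\rho p_{\min}^2$, and by \eqref{eq:rho} the exchange is improving. Since moving a load is also an exchange, (ii) follows from (i).

Finally, each load bus $e$ is fed in $T$ by its own tie line, which is different from $g$ and carries at least $2w_e$. So $f(T)\ge\rho\sum_e4w_e^2+\rho p_{\min}^2$, and \eqref{eq:rho} gives (iii).
\end{proof}

\subsection{Subdividing Lines}\label{sec:subdivide}

Suppose that we replace each line of integer resistance $R$ by a path of $R$ unit lines through new buses of zero demand. A spanning tree of the new network omits at most one line of each path. Its complete paths form a spanning tree of the old network with the same loss, which we call its \emph{image}. One exchange changes the image by at most one exchange. Conversely, any exchange of the image is produced by one exchange in the new network: close the missing line of one path and open any line of the other. Hence the image of a locally optimal tree is locally optimal. To obtain unit networks, it is therefore enough to build networks of maximum degree three with polynomially bounded integer resistances.

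\section{Hardness Result}\label{sec:hardness}

A local search problem is in PLS if one can compute in polynomial time an initial solution, the cost of a solution, and a better neighbor when there is one. A PLS-reduction maps instances forward and local optima back, both in polynomial time \cite{jpy}. We reduce from the following problem.

\begin{definition}[{\bf Quadratic Flip}]
Given a polynomial $Q$ of degree at most two with integer coefficients, find a point of $\{0,1\}^n$ at which no flip of a single bit lowers $Q$.
\end{definition}

This problem contains weighted Max-Cut with single-vertex moves, which is PLS-complete \cite{sy}. Write the bits as $(1+x_i)/2$ with $x_i=\pm1$. Up to a constant, $8nQ-\sum_ix_i$ equals
\[
E(x)=-\sum_{i<k}J_{ik}x_ix_k-\sum_ih_ix_i ,
\]
where the $J_{ik}=J_{ki}$ are even integers and the $h_i$ are odd integers. Moreover,
\begin{equation}\label{eq:order}
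Q(x)<Q(x')\quad\Longrightarrow\quad E(x)<E(x').
\end{equation}
So local minima of $E$ are local minima of $Q$. Let
\[
F_i=h_i+\sum_{k\ne i}J_{ik}x_k,\qquad \mu_i=\sgn F_i .
\]
Each $F_i$ is odd, and flipping $x_i$ changes $E$ by $2x_iF_i$. If $x$ is not a local minimum, it has a \emph{first improving index} $i$, for which
\begin{equation}\label{eq:first}
x_iF_i\le-1,\qquad \mu_i=-x_i,\qquad \mu_j=x_j\ \text{ for all } j<i .
\end{equation}
A \emph{pair} $ik$ consists of indices $i<k$ with $J_{ik}\neq0$. We write $s_{ik}=\sgn J_{ik}$, $C=\sum_{i<k}|J_{ik}|+\sum_i|h_i|$ and $\delta=1/(100C)$. Both $n$ and the number of pairs are at most $C$.

\begin{definition}[{\bf Simulation}]
A backbone system \emph{simulates} $E$ if it has $n$ loads whose positions, read as $x\in\{\pm1\}^n$, satisfy the following.
\begin{enumerate}[label=(S\arabic*)]
\item In every stable state, $x$ is a local minimum of $E$.
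\item For every $x^0$ one can compute in polynomial time a state with $x=x^0$ such that all states of equal or smaller energy have $E(x)\le E(x^0)$.
\end{enumerate}
\end{definition}

Property (S2) is needed only in Section~\ref{sec:time}.

\begin{theorem}[{\bf Hardness result}]\label{thm:pls}
Finding a locally optimal spanning tree is PLS-complete, both for unit networks and for two-level networks.
\end{theorem}

\begin{proof}
A tree has polynomially many neighbors, so the problem is in PLS. Lemmas~\ref{lem:unit} and~\ref{lem:two} below give two backbone systems that simulate $E$. Apply Lemma~\ref{lem:real} to each. For the first system, $\rho$ can be a polynomially bounded integer, and subdividing gives a unit network. The second gives a two-level network. In either case a locally optimal tree yields a stable state, which by (S1) and \eqref{eq:order} yields a local minimum of $Q$.
\end{proof}

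\subsection{Networks with Identical Lines}

\begin{lemma}\label{lem:unit}
One can construct in polynomial time a backbone system that simulates $E$ and has the following properties. The tree $B$ has maximum degree at most three, and each leaf is a terminal of exactly one load. If $B$ has $m$ nodes, its resistances lie in $\{1,4,8m^2\}$ and it has a level demand with $\kappa\le2m$.
\end{lemma}

\begin{proof}
{\bf Building blocks.} Every terminal is a separate leaf, and every line ending at a leaf has resistance $K=8m^2$. Such a line lies on only one route, so it affects prices only through its offset. Unless stated otherwise, all other resistances are $1$ and all offsets are $0$.

A \emph{relay} of type $(g,R',R'')$ is a node with two downward lines, an \emph{input line} of resistance $R'$ and an \emph{output line} of resistance $R''$. Their lower ends are the input and output \emph{sockets}. Each socket has a leaf as a child, and these two leaves are the terminals of a \emph{heavy} load of weight $g$. The relay has \emph{value} $r=1$ if this load is on the output side, and $r=-1$ otherwise. The heavy load thus contributes $-R'gr$ to $\pi$ on the input line and $R''gr$ on the output line.

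We \emph{hang} objects (relays, terminals, or the blocks defined below) at a socket by joining them in a binary tree that is connected to the socket by one line. The root is also a socket. The backbone is built as follows.
\begin{itemize}[leftmargin=*]
\item For each $i$, hang a relay $X_i$ of type $(1,1,1)$ at the root. Its value is $x_i$. Call its output socket $S_i^{+}$ and its input socket $S_i^{-}$, so that its heavy load contributes $sx_i$ to the line above $S_i^s$. The leaf line of its output terminal has offset $-\eta h_i$.
\item For each $i$, hang a relay $G_i$ of type $(1/2,1,4)$ at the root. The leaf line of its input terminal has offset $\delta\eta h_i$.
\item For each pair $ik$, hang a \emph{block} at $S_i^+$. This is a node with two downward lines. The first, the \emph{fork line}, ends at a node with two leaves, the \emph{fork}. The second ends at a socket, where we hang relays $M_1,\dots,M_L$. Relay $M_l$ has type $(8^{-l},4,1)$.
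\end{itemize}
The other loads are \emph{light}. To \emph{join} a socket means to have a terminal hung there.
\begin{itemize}[leftmargin=*]
\item For all ordered $(i,k)$ with $J_{ik}\ne0$, a \emph{reader} of weight $\delta\eta|J_{ik}|$ joins $S_k^{s_{ik}}$ and the input socket of $G_i$.
\item For each pair $ik$, there are \emph{signals} $z_0,\dots,z_L$, where $z_l$ has weight $2^l\delta^2\eta$. Each joins a source to a destination. The source of $z_0$ is the output socket of $G_i$, and for $l\ge1$ the source of $z_l$ is the output socket of $M_l$. For $l<L$ the destination of $z_l$ is the input socket of $M_{l+1}$. The destination of $z_L$ is one leaf of the fork.
\item For each pair $ik$, a \emph{coupler} of weight $\eta|J_{ik}|$ joins the other leaf of the fork and $S_k^{-s_{ik}}$.
\end{itemize}

We have $m=O(n^2L)$. Let $L$ be the least positive integer with
\begin{equation}\label{eq:L}
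2^L\delta^2>2Cm ,
\end{equation}
so $L=O(1+\log C)$. The total light weight is at most $\Omega\eta$, where $\Omega=(2+2^{L+1})C$. Set $\eta=8^{-L}/(40m\Omega^2)$. All numbers have polynomial length.

{\bf Level demand.} On a line that does not end at a leaf, let $P^0_a$ be the number of nodes below it. The sum $\phi$ of $R_aP_a^0$ from the root to an inner node is then at most $4m^2=K/2$. On a leaf line below that node put $P^0_a=1-\phi/K\in[1/2,1]$. Every path from the root to a leaf now has sum $K$. These flows come from demands that are at least $1/2$ each and at most $m$ in total, so $\kappa\le2m$.

{\bf Proof of (S1).} Fix a stable state. The routes of heavy loads share no lines, so the prices of a heavy load come from offsets and light loads only. Light routes have no offsets, and shared lines have resistance at most $4$. Hence other light loads change the difference between the two prices of a light load by at most $4m\Omega\eta<8^{-L}/2$. We conclude:
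\begin{quote}
$(*)$ If the contributions of heavy loads to the two prices of a light load differ by at least $8^{-L}/2$, then they determine its side.
\end{quote}

\emph{Step 1: $G_i$ has value $\mu_i$.} For reader $(i,k)$, the heavy contributions are $s_{ik}x_k$ on the side of $X_k$ and $\pm1/2$ on the side of $G_i$. By $(*)$ it is on the side of $G_i$ exactly when $s_{ik}x_k=1$. It therefore contributes $\delta\eta J_{ik}x_k$ to the input line of $G_i$. So the heavy load of $G_i$ has input price $\delta\eta F_i$. Its output price comes from the signals $z_0$ and has absolute value at most $4C\delta^2\eta<\delta\eta$. It is thus on the output side exactly when $F_i>0$.

\emph{Step 2: each signal of pair $ik$ is at its destination exactly when $\mu_i=1$.} For $z_0$, the heavy contributions are $2\mu_i$ at the source and $x_i\pm1/2$ at the destination, so $(*)$ applies. Suppose that the claim holds for $z_{l-1}$. The heavy load of $M_l$ has input price $2^{l+1}\delta^2\eta\mu_i$ and output price $\pm2^l\delta^2\eta$, so $M_l$ has value $\mu_i$. The route of $z_l$ stays inside the block. Its heavy contributions are $8^{-l}\mu_i$ at the source, and $\pm8^{-l}/2$ or $0$ at the destination. By $(*)$ the claim holds for $z_l$.

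\emph{Step 3: the couplers.} For pair $ik$, put $\alpha=x_i$ and $\beta=-s_{ik}x_k$, so that $|J_{ik}|\alpha\beta=-J_{ik}x_ix_k$. Let $y=1$ if the coupler is on the side of the fork, and $y=-1$ otherwise. Its heavy contributions are $\alpha$ on the side of the fork and $\beta$ on the other side. We claim that
\begin{equation}\label{eq:coupler}
y=\beta\ \text{ if }\alpha\ne\beta,\qquad\qquad y=-\mu_i\ \text{ if }\alpha=\beta .
\end{equation}
The first case is $(*)$. In the second case the heavy contributions cancel. By Step 2, signal $z_L$ adds $2^L\delta^2\eta\mu_i$ to the price of the fork side, through the fork line. The only other light loads that share a line with the coupler are couplers, readers and signals $z_0$. Their total weight is at most $2C\eta$, and the shared lines have resistance $1$. They change the price difference by at most $2Cm\eta$. So \eqref{eq:L} gives $y=-\mu_i$.

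\emph{Step 4: the variables.} By \eqref{eq:move}, flipping $x_i$ changes $H$ by
\[
4\eta\Big(h_ix_i-\sum_{\text{pairs }ik}|J_{ik}|\alpha y+\sum_{\text{pairs }ji}|J_{ji}|\beta y+\theta\Big).
\]
Here $\alpha,\beta,y$ belong to the pair being summed, and $|\theta|\le\delta C+\delta^2C<1$ accounts for readers and signals. Suppose that $x$ is not a local minimum, and let $i$ be its first improving index. For a pair $ik$ we have $-\mu_i=\alpha$, so \eqref{eq:coupler} gives $y=\beta$ in both cases. For a pair $ji$ we have $\mu_j=\alpha$, so \eqref{eq:coupler} gives $y=-\alpha$ in both cases. Every pair therefore contributes $-|J|\alpha\beta$ to the bracket. The change in $H$ is $4\eta(x_iF_i+\theta)<0$, which contradicts stability.

{\bf Proof of (S2).} In \eqref{eq:expand}, collect the terms that combine the heavy load of some $X_i$ with its offset or with a coupler. This gives
\[
H=\text{const}+2\eta\Big(\sum_{\text{pairs }ik}|J_{ik}|(\alpha-\beta)y-\sum_ih_ix_i\Big)+\xi .
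\]
We bound the remaining terms $\xi$ in absolute value. Readers with heavy loads give at most $6\delta C\eta$, and the offsets of the $G_i$ give at most $\delta C\eta$. Signals with heavy loads give at most $C\delta^2\eta\,(7+3\sum_{l\ge1}4^{-l})=8C\delta^2\eta$. Products of two light loads give at most $4m\Omega^2\eta^2\le\eta/10$. Hence $|\xi|\le\eta/4$.

We have $(\alpha-\beta)y\ge\alpha\beta-1$, with equality for $y=\beta$. So the bracket is at least $E(x)-\sum_{i<k}|J_{ik}|$, with equality when $y=\beta$ for all pairs. Given $x^0$, place the couplers in this way and the remaining loads arbitrarily. Any state of no larger energy satisfies $2\eta E(x)\le2\eta E(x^0)+\eta/2$. Since $E$ is integer valued, $E(x)\le E(x^0)$.
\end{proof}

\subsection{Two-Level Networks}

The fork line allowed us to act on a coupler without acting on a heavy load. A two-level network has no such line. We replace the coupler by three loads on a common feeder.

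\begin{lemma}\label{lem:two}
One can construct in polynomial time a backbone system that simulates $E$, has a level demand, and in which $B$ is a star centered at the root.
\end{lemma}

\begin{proof}
We call the lines of the star \emph{feeders}. The vector $p^0=1/R$ is a level demand. For each $i$ there are feeders $S_i^+$ and $S_i^-$ of resistance $\delta^3$, a feeder $I_i$ of resistance $1$, and a feeder $O_i$ of resistance $20$. For each pair $ik$ there are feeders $N_{ik}$ and $N'_{ik}$ of resistance $1/|J_{ik}|$. The offset of $S_i^+$ is $-\delta^3h_i$, the offset of $I_i$ is $-\delta h_i$, and the other offsets are zero. Table~\ref{tab:loads} lists the loads. Let $x_i=1$ when $X_i$ is on $S_i^+$.

\begin{table}[ht]
\centering
\caption{Loads of the two-level construction.}\label{tab:loads}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}\hline
One for each & Load & Weight & Feeders\\\hline
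index $i$ & $X_i$ & $\delta^{-3}$ & $S_i^+,\ S_i^-$\\
 & $G_i$ & $1/4$ & $I_i,\ O_i$\\\hline
ordered $(i,k)$ with $J_{ik}\ne0$ & reader & $\delta|J_{ik}|$ & $S_k^{-s_{ik}},\ I_i$\\\hline
pair $ik$ & $y$ & $|J_{ik}|$ & $N_{ik},\ S_i^+$\\
 & $t$ & $|J_{ik}|$ & $N_{ik},\ S_k^{s_{ik}}$\\
 & $u$ & $2|J_{ik}|$ & $N_{ik},\ N'_{ik}$\\
 & $z$ & $\delta^2|J_{ik}|$ & $O_i,\ N_{ik}$\\
 & $z'$ & $2\delta^2|J_{ik}|$ & $O_i,\ N'_{ik}$\\\hline
\end{tabular}
\end{table}

For pair $ik$ we now put $\alpha=x_i$ and $\beta=s_{ik}x_k$, so that $|J_{ik}|\alpha\beta=J_{ik}x_ix_k$. We also use $y,t,u\in\{\pm1\}$ for the positions of these loads, where $1$ means $N_{ik}$.

{\bf Proof of (S1).} Fix a stable state. For any load other than $X_i$, the price of $S_i^s$ differs from $sx_i$ by at most $2C\delta^3<\delta^2$.

The price of $I_i$ for a reader has absolute value at most $1/4+\delta C<1/2$. So reader $(i,k)$ is on $I_i$ exactly when $-s_{ik}x_k=1$, and the price of $I_i$ for $G_i$ is $-\delta F_i$. The price of $O_i$ for $G_i$ has absolute value at most $60\delta^2C<\delta$. Hence $G_i$ is on $I_i$ exactly when $\mu_i=1$.

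It follows that the price of $O_i$ for $z$ and for $z'$ is within $\delta$ of $-5\mu_i$. Their other prices have absolute value at most $4$. So they are on $O_i$ exactly when $\mu_i=1$. The prices of the three remaining loads of pair $ik$ are therefore
\[
\begin{array}{c|c|c}
\text{load}&\text{on }N_{ik}&\text{on its other feeder}\\\hline
y& t+2u-\delta^2\mu_i&\alpha+\theta_1\\
t& y+2u-\delta^2\mu_i&\beta+\theta_2\\
u& y+t-\delta^2\mu_i&-2\delta^2\mu_i
\end{array}
\]
with $|\theta_1|,|\theta_2|<\delta^2$. We claim that
\begin{equation}\label{eq:triple}
\mu_i\in\{\alpha,\beta\}\quad\Longrightarrow\quad y=t=\mu_i .
\end{equation}
The stability conditions are unchanged if we negate all positions and all prices, so assume $\mu_i=1$. Suppose that $u=1$. Stability of $u$ gives $y+t\le-\delta^2$, so $y=t=-1$. Both $y$ and $t$ then have price $1-\delta^2$ on $N_{ik}$. Their stability forces $\alpha=\beta=-1$, contrary to the hypothesis. Hence $u=-1$. Now both $y$ and $t$ have price at most $-1-\delta^2$ on $N_{ik}$, which is below their other price. This proves \eqref{eq:triple}.

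By \eqref{eq:move}, flipping $x_i$ changes $H$ by
\[
4\Big(h_ix_i+\sum_{\text{pairs }ik}|J_{ik}|\alpha y+\sum_{\text{pairs }ji}|J_{ji}|\beta t+\theta\Big),\qquad|\theta|\le\delta C<1 .
\]
Suppose that $i$ is the first improving index of $x$. For a pair $ji$ we have $\mu_j=\alpha$, so $t=\alpha$. For a pair $ik$ we have $\mu_i=-\alpha$. If $\beta=-\alpha$, then $y=\beta$ by \eqref{eq:triple}. If $\beta=\alpha$, then $\alpha y\le1=\alpha\beta$. Every pair thus contributes at most $|J|\alpha\beta$. The change in $H$ is at most $4(x_iF_i+\theta)<0$, a contradiction.

{\bf Proof of (S2).} By \eqref{eq:expand},
\[
H=\text{const}+2\Big(\sum_{\text{pairs }ik}|J_{ik}|\big(yt+2u(y+t)-\alpha y-\beta t\big)-\sum_ih_ix_i\Big)+\xi .
\]
The terms in $\xi$ total at most $4\delta C+\delta^3(4C)^2$ on the feeders $S$, at most $\delta C+(2\delta C)^2$ on the feeders $I$, at most $30\delta^2C+20(3\delta^2C)^2$ on the feeders $O$, and at most $16\delta^2C$ on the feeders $N$ and $N'$. So $|\xi|\le1/4$.

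The factor of $|J_{ik}|$ is at least $-3-|\alpha+\beta|$ if $y=t$, and at least $-1-|\alpha-\beta|$ if $y\ne t$. Its minimum is therefore $-4-\alpha\beta$, attained at $y=t=\alpha$, $u=-\alpha$. Given $x^0$, use these positions and place the remaining loads arbitrarily. Any state of no larger energy has $2E(x)\le2E(x^0)+1/2$, and hence $E(x)\le E(x^0)$.
\end{proof}

The restrictions to two levels and to equal resistances cannot be combined. Gairing et al.\ \cite{gairing} compute in polynomial time an assignment of weighted jobs to identical machines, each job restricted to a given set of machines, in which no job can move to a machine whose resulting load is below its current machine's load. Treat the demand of each feeder bus as a job with one allowed machine. With equal resistances, such an assignment is a tree that no load transfer improves. Any other exchange merges two feeders and does not lower the loss. So the tree is locally optimal.

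\begin{corollary}[{\bf Load balancing and congestion games}]\label{cor:games}
Let jobs of sizes $d_e$ be assigned to machines, with at most two allowed machines per job, and let $\ell_j$ be the total size on machine $j$. The following problems are PLS-complete.
\begin{enumerate}[label=(\alph*)]
\item Find an assignment in which no move of a single job lowers $\sum_jR_j\ell_j^2$.
\item Find a pure Nash equilibrium when job $e$ pays $R_j\ell_j+c_{e,j}$ on machine $j$, for given constants $c_{e,j}\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Problem (a) is in PLS. So is (b), with the potential $\sum_jR_j\ell_j^2+\sum_e(R_{j(e)}d_e^2+2d_ec_{e,j(e)})$, where $j(e)$ is the machine of $e$. A move of $e$ changes this potential by $2d_e$ times the change in its payment. The proper trees of our two-level network form an instance of (a) whose solutions are the stable states, so (a) is hard. For $c_{e,j}=(\max_kR_k-R_j)d_e/2$, the potential equals $\sum_jR_j\ell_j^2$ plus a constant. So (a) reduces to (b).
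\end{proof}

\section{Algorithm and Running Time}\label{sec:time}

Theorem~\ref{thm:pls} has two direct consequences for existing algorithms. First, the hardness extends to every neighborhood that contains the single exchanges, such as that of \cite{miguez}. Second, let $D$ be the total demand and $\bar R$ the total resistance, so that $f\le\bar RD^2$. For $\epsilon<1/(\bar RD^2)$, a tree at which the algorithm of \cite{source} stops is locally optimal. So no method finds such a tree in time polynomial in the input and $\log(1/\epsilon)$, unless all of PLS is solvable in polynomial time.

We now prove a bound that needs no complexity assumption. Call a sequence of exchanges from $T^0$ \emph{admissible} if it ends at a locally optimal tree and all its trees have loss at most $f(T^0)$. Every complete run of branch exchange is admissible, whatever the pivot rule.

\begin{theorem}[{\bf Running time}]\label{thm:time}
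There are arbitrarily large two-level networks with an initial tree from which every admissible sequence has length $2^{\Omega(|\Nset|)}$. For unit networks the same holds with length $2^{|\Nset|^{\Omega(1)}}$. In both classes it is PSPACE-hard, given the network and $T^0$, to compute the last tree of some admissible sequence.
\end{theorem}

\begin{proof}
Deciding a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete \cite{stockmeyer}. Apply Lemma~\ref{lem:qbf} below to such a formula. Build either network of Theorem~\ref{thm:pls} from $Q$, and let $T^0$ represent the state given by (S2). For unit networks, pass to images as in Section~\ref{sec:subdivide}.

By Lemma~\ref{lem:real}(iii), all trees of an admissible sequence are proper, so each exchange flips at most one $x_i$. By (S2) and \eqref{eq:order}, $Q(x)\le Q(x^0)$ throughout. By (S1), the last $x$ is a local minimum of $Q$. The sequence therefore has at least $2^\nu$ exchanges, and its last tree reveals whether the formula is true. The two-level network has $O(\nu)$ buses, and the unit network has $\nu^{O(1)}$.
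\end{proof}

\begin{lemma}\label{lem:qbf}
Consider a quantified Boolean formula in prenex conjunctive normal form with $\nu$ variables and literal occurrences in total. One can construct in polynomial time an instance $Q$ of Quadratic Flip with $O(\nu)$ variables and monomials, and a point $x^0$, with the following property. Every walk of single flips from $x^0$ to a local minimum that stays in $\{x:Q(x)\le Q(x^0)\}$ has length at least $2^\nu$, and the truth value of the formula can be read from its endpoint.
\end{lemma}

\begin{proof}
{\bf Recursion.} We write the truth value as $V_1$, where $V_{\nu+1}=1$ and
\[
V_k(\zeta_1,\dots,\zeta_{k-1})=g_k\big(V_{k+1}(\zeta_1,\dots,\zeta_{k-1},0),\,V_{k+1}(\zeta_1,\dots,\zeta_{k-1},1),\,\zeta_{j(k)}\big)\in\{0,1,2\}.
\]
Here the $\zeta_k$ are bits, $0\le j(k)<k$ and $\zeta_0=0$. The first levels correspond to the quantified variables, and $g_k$ is the minimum or maximum of its first two arguments. The remaining levels, from level $\nu$ upward, each read one literal of the clauses and update their first argument. Value $0$ means that a finished clause is false. Otherwise the value is $2$ if the current clause is already satisfied and $1$ if it is not. At the end of a clause, $2$ becomes $1$ and $1$ becomes $0$.

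{\bf Tokens.} Each level $k\le\nu$ has a token that moves along the edges of its own rooted tree of depth $11$. Nodes at depths $2$ and $9$ have three children, nodes at depth $10$ have two, and the other inner nodes have one. The choices made on entering depths $3$, $10$ and $11$ are the token's \emph{records} $a_0,a_1\in\{0,1,2\}$ and $c\in\{0,1\}$. A leaf has \emph{label} $g_k(a_0,a_1,c)$. Token $\nu+1$ is fixed, and counts both as being at its root and as being at a leaf labeled $1$. The depth of token $k$ determines the bit $\zeta_k$ and a command to token $k+1$:
\[
\begin{array}{c|cccccccccccc}
\text{depth}&0&1&2&3&4&5&6&7&8&9&10&11\\\hline
\zeta_k&0&0&0&0&0&0&0&1&1&1&1&1\\
\text{command}&\uparrow&\uparrow&\downarrow&\downarrow&\downarrow&\uparrow&\uparrow&\uparrow&\uparrow&\downarrow&\downarrow&\downarrow
\end{array}
\]
Token $1$ always has the command $\downarrow$. A position is \emph{legal} if each token $k\le\nu$ meets these requirements:
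\begin{itemize}[leftmargin=*]
\item at depth $0$, $6$ or $7$, token $k+1$ is at its root;
\item at depth $3$ or $10$, token $k+1$ is at a leaf labeled $a_0$ or $a_1$, respectively;
\item at depth $11$, $c=\zeta_{j(k)}$.
\end{itemize}
Initially all tokens are at their roots. Call a position \emph{reachable} if single token steps lead to it through legal positions.

\emph{Records are correct.} We claim that in a reachable position, each record held by token $k$ equals the corresponding argument of $g_k$ for the current $\zeta_1,\dots,\zeta_{k-1}$. In particular, a token $k$ at a leaf has label $V_k$. We use induction on the number of steps. A new record is correct by legality and the induction hypothesis for token $k+1$. A bit $\zeta_j$ changes only when token $j$ moves between depths $6$ and $7$. At that time the first requirement puts all later tokens at their roots, where they hold no records.

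\emph{Walks are long.} To get from its root to a leaf, token $k$ visits depths $0,3,6,10$ in this order. So token $k+1$ makes the trip from its root to a leaf at least twice. Token $\nu$ needs $11$ steps for one trip. Hence at least $2^\nu$ steps are taken before token $1$ reaches a leaf.

\emph{Progress is possible.} Let $\Delta_k$ be the depth of token $k$ if its command is $\uparrow$, and $11$ minus its depth if its command is $\downarrow$. Put $U=\sum_{k\le\nu}12^{\nu-k}\Delta_k$, so that $0\le U<12^\nu$. Consider a reachable position in which token $1$ is not at a leaf. Take the largest $k\le\nu$ with $\Delta_k>0$, and move token $k$ one step as commanded, choosing the correct record if there is a choice. This lowers $\Delta_k$ by one and raises $\Delta_{k+1}$ (if $k<\nu$) by at most $11$, so $U$ decreases.

We check that the new position is legal. By the choice of $k$, token $k+1$ is at its root or at a leaf, as commanded. Each of the depths $0,3,6,7,10$ issues the same command as its neighboring depths. Together with the correctness of records and labels, this shows that token $k$ meets its requirement. Token $k-1$ has no requirement on token $k$, since that would have forced $\Delta_k=0$. If $\zeta_k$ changes, all later tokens are at their roots, and none of them tests $\zeta_k$.

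{\bf Encoding.} Give each non-root node $v$ of each tree a bit $\chi_v$, and put $\chi_v=1$ for the roots. Encode a token by setting exactly the bits on its path from the root. Let $A$ be the sum of $\chi_v(1-\chi_{\mathrm{parent}(v)})$ over non-root nodes, plus the sum of $\chi_v\chi_{v'}$ over pairs of siblings. Then $A\ge0$, with equality exactly on encodings. Two encodings differ in one bit exactly when they differ by one token step.

On encodings, the indicator that a token is at $v$ is $\chi_v$ minus the sum of the bits of the children of $v$. Each $\Delta_k$ and each requirement involves at most two tokens. So $U$ and the number $W$ of violated requirements are given on encodings by integer polynomials of degree at most two, with $O(\nu)$ monomials. Set
\[
Q=U+12^\nu W+MA,
\]
where the integer $M$ exceeds twice the sum of the absolute values of the coefficients of $U+12^\nu W$. Let $x^0$ encode the initial position. Then $Q(x)\le Q(x^0)$ forces $A=0$ and then $W=0$. So a walk as in the lemma visits only reachable positions. At its endpoint no legal step lowers $U$, so token $1$ is at a leaf. The label of that leaf is $V_1$, and the walk has at least $2^\nu$ steps.
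\end{proof}

\section{Exact Losses}\label{sec:ac}

The function $f$ neglects voltage variation and the effect of losses on flows. In \cite{source} these simplifications were checked numerically. For our instances we can prove that they do not matter.

Take purely resistive lines, demands $\lambda p_v$ at unity power factor, and voltage $1$ at the root. The AC power flow equations on a tree are
\begin{equation}\label{eq:ac}
V_v=1-\sum_{a\text{ above }v}R_aI_a,\qquad I_a=\sum_{u\text{ below }a}\lambda p_u/\overline{V_u},
\end{equation}
and the exact loss is $f_{AC}(T)=\sum_{a\in T}R_a|I_a|^2$.

\begin{theorem}[{\bf Exact losses}]\label{thm:ac}
Let $\lambda=1/(16\bar R^2D^3)$. For every spanning tree, \eqref{eq:ac} has a unique solution with all $|V_v|\ge3/4$. For these solutions, $f(T)<f(T')$ implies $f_{AC}(T)<f_{AC}(T')$. Consequently the PLS-hardness in Theorem~\ref{thm:pls}, and all of Theorem~\ref{thm:time}, hold for $f_{AC}$.
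\end{theorem}

\begin{proof}
Let $\gamma=\lambda\bar RD\le1/16$. On vectors with all $|V_v|\ge3/4$, the right side of \eqref{eq:ac} has Lipschitz constant at most $16\gamma/9<1$ in the maximum norm. This gives uniqueness. It also maps real vectors with entries in $[1-2\gamma,1]$ to vectors of the same kind, so the solution exists and has this form. Hence $\lambda P_a\le I_a\le\lambda P_a/(1-2\gamma)$, and
\[
f(T)\le\lambda^{-2}f_{AC}(T)\le(1+8\gamma)f(T)\le f(T)+\tfrac12 .
\]
Since $f$ is integer valued, strict inequalities between trees are preserved. So a local optimum for $f_{AC}$ is a local optimum for $f$, and a sequence that is admissible for $f_{AC}$ is admissible for $f$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that finding a stopping point of branch exchange is as hard as any polynomial local search problem, even with identical lines or with only two levels. No pivot rule avoids exponentially long runs, and neither does a heuristic that accepts worse trees up to the initial loss. In the worst case, an improvement threshold like the one in \cite{source} cannot be dropped.

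Our instances use numbers with polynomially many digits. This is unavoidable, because branch exchange takes at most $\bar RD^2$ steps. We do not know whether the problem remains PLS-complete when the demands are all equal and only the resistances vary. Our networks are also not planar, and the planar case is a natural next question.

\begin{thebibliography}{99}
\small
\bibitem{source} A.~Khodabakhsh, G.~Yang, S.~Basu, E.~Nikolova, M.~C. Caramanis, T.~Lianeas, and E.~Pountourakis, ``A submodular approach for electricity distribution network reconfiguration,'' in \emph{HICSS}, 2018. arXiv:1711.03517.
\bibitem{civanlar} S.~Civanlar, J.~J. Grainger, H.~Yin, and S.~S.~H. Lee, ``Distribution feeder reconfiguration for loss reduction,'' \emph{IEEE Trans. Power Delivery}, vol.~3, 1988.
\bibitem{baran} M.~E. Baran and F.~F. Wu, ``Network reconfiguration in distribution systems for loss reduction and load balancing,'' \emph{IEEE Trans. Power Delivery}, vol.~4, 1989.
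\bibitem{miguez} E.~M\'iguez, J.~Cidr\'as, E.~D\'iaz-Dorado, and J.~L. Garc\'ia-Dornelas, ``An improved branch-exchange algorithm for large-scale distribution network planning,'' \emph{IEEE Trans. Power Systems}, vol.~17, 2002.
\bibitem{peng} Q.~Peng and S.~H. Low, ``Optimal branch exchange for distribution system reconfiguration,'' arXiv:1309.0651, 2013.
\bibitem{gupta} S.~Gupta, A.~Khodabakhsh, H.~Mortagy, and E.~Nikolova, ``Electrical flows over spanning trees,'' \emph{Mathematical Programming}, 2022. arXiv:1909.04759.
\bibitem{ito} T.~Ito, N.~Kakimura, N.~Kamiyama, Y.~Kobayashi, and Y.~Okamoto, ``Loss minimization for electrical flows over spanning trees on grids,'' arXiv:2412.14583, 2024.
\bibitem{wallisch} C.~Wallisch, A.~Benigni, C.~Hartmann, and L.~Kellerhals, ``Approximability of electrical distribution network reconfiguration for general graphs,'' arXiv:2607.07600, 2026.
\bibitem{jpy} D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis, ``How easy is local search?,'' \emph{J. Comput. Syst. Sci.}, vol.~37, 1988.
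\bibitem{sy} A.~A. Sch\"affer and M.~Yannakakis, ``Simple local search problems that are hard to solve,'' \emph{SIAM J. Comput.}, vol.~20, 1991.
\bibitem{fpt} A.~Fabrikant, C.~H. Papadimitriou, and K.~Talwar, ``The complexity of pure Nash equilibria,'' in \emph{STOC}, 2004.
\bibitem{fotakis} D.~Fotakis, V.~Kandiros, T.~Lianeas, N.~Mouzakis, P.~Patsilinakos, and S.~Skoulakis, ``Node-Max-Cut and the complexity of equilibrium in linear weighted congestion games,'' in \emph{ICALP}, 2020.
\bibitem{dumrauf} D.~Dumrauf, B.~Monien, and K.~Tiemann, ``Multiprocessor scheduling is PLS-complete,'' in \emph{HICSS}, 2009.
\bibitem{gairing} M.~Gairing, T.~L\"ucking, M.~Mavronicolas, and B.~Monien, ``Computing Nash equilibria for scheduling on restricted parallel links,'' in \emph{STOC}, 2004.
\bibitem{mavronicolas} M.~Mavronicolas, I.~Milchtaich, B.~Monien, and K.~Tiemann, ``Congestion games with player-specific constants,'' in \emph{MFCS}, 2007.
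\bibitem{kaznatcheev} A.~Kaznatcheev and W.~Volgering, ``All ascents exponential from valued constraint graphs of pathwidth three,'' arXiv:2601.16156, 2026.
\bibitem{heimann} S.~Heimann, H.~P. Hoang, and S.~Hougardy, ``Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment,'' arXiv:2610.31513, 2026.
\bibitem{elsasser} R.~Els\"asser and T.~Tscheuschner, ``Settling the complexity of local Max-Cut (almost) completely,'' in \emph{ICALP}, 2011.
\bibitem{hearn} R.~A. Hearn and E.~D. Demaine, ``PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation,'' \emph{Theoret. Comput. Sci.}, vol.~343, 2005.
\bibitem{gopalan} P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou, ``The connectivity of Boolean satisfiability: Computational and structural dichotomies,'' \emph{SIAM J. Comput.}, vol.~38, 2009.
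\bibitem{stockmeyer} L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring exponential time,'' in \emph{STOC}, 1973.
\end{thebibliography}
\end{document}
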